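\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ix}{\textsc{Exp3-IX}}
\newcommand{\six}{\textsc{Exp3-SIX}}
\newcommand{\fourix}{\textsc{Exp4-IX}}

\title{Forgetting for free:\\ When implicit exploration tracks the best arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms that compete with a changing best arm normally contain a device for discounting the past, such as weight sharing, restarts or bonuses. We ask whether \ix{}, which contains none of these, can track the best arm anyway. It can. With $K$ arms, $T$ rounds and a suitable learning rate, its high-probability regret against sequences with $S$ switches has leading term $2\sqrt{KTS\log(KT/S)}$. This improves on the constant $2\sqrt2$ known for the variant that was designed for tracking, and our analysis of the algorithm is asymptotically tight as $K$ grows. The property is destroyed by additional information: mixing in the customary amount of uniform exploration, or using a single side-observation, makes the regret against one switch linear in $T$. For bandits with a fixed set of experts, including policy classes and combinatorial semi-bandits, we determine exactly when implicit exploration tracks. It does so if the set of experts is series-parallel. For every other set without redundant experts, the regret against one switch is linear under every choice of the two parameters.
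\end{abstract}

\section{Introduction}
In the non-stochastic bandit problem of Auer, Cesa-Bianchi, Freund and Schapire \cite{ACFS02}, a learner and an environment play for $T$ rounds. In round $t$ the environment fixes a loss vector $\ell_t\in[0,1]^K$, where $K\ge2$. Without seeing it, the learner draws an arm $I_t\in[K]$, and then pays and observes $\ell_{t,I_t}$. An \emph{oblivious} environment fixes all losses in advance, and an \emph{adaptive} one may react to earlier draws. All our upper bounds allow adaptive environments. We study the \emph{tracking regret}
\[
 R_T^S=\sum_{t=1}^T\ell_{t,I_t}-L_T^S,\qquad L_T^S=\min_{J_1,\dots,J_T}\sum_{t=1}^T\ell_{t,J_t},
\]
where the minimum is over sequences of arms that switch at most $S<T$ times. The usual regret is $R_T^0$.

Exponential weights on cumulative losses are considered unsuitable for $S\ge1$, because an arm that has been bad for a long time needs a comparably long time to recover. Tracking algorithms therefore share weight between arms \cite{HW98,ACFS02}, restart \cite{BGZ14}, or pay a bonus to neglected arms \cite{AB10}. Recent work concentrates on adapting to an unknown $S$ \cite{MZ21,QW26,Zha26}.

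Neu \cite{Neu15a} showed that the \emph{implicit exploration} (IX) estimates of Koc\'ak et al.\ \cite{KNVM14} give high-probability bounds without forced uniform sampling. His basic algorithm, \ix{}, comes with a bound on $R_T^0$. For tracking he adds a sharing step, and the resulting \six{} has the best published high-probability constant that we know of, $2\sqrt2$. The sharing step, however, mixes the uniform distribution back in. Meanwhile, the experiment in the same paper runs plain \ix{} on losses whose best arm changes halfway, and finds it robust. This suggests a question that does not seem to have been raised: \emph{does implicit exploration track by itself, and if so, in which problems?}

We answer both parts. Plain \ix{} tracks, with leading constant $2$. The reason is that its cumulative estimates are lower confidence bounds on the loss of the best \emph{switching} sequence, once each switch is charged a price. The same argument gives anytime and small-loss bounds. For \fourix{} with a fixed set of experts we prove a dichotomy: the tracking regret is of order $\sqrt{ST\log T}$ if the experts are built by series and parallel composition, and of order $T$ otherwise. Finally, we show that explicit exploration is actively harmful here. Added to \ix{} at its usual rate, it raises the regret against one switch from order $\sqrt{T\log T}$ to order $T$.

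Section~\ref{sec:forget} compares the known ways of forgetting with the one hidden in the IX estimates. Section~\ref{sec:main} proves the concentration result and states the regret bounds. Section~\ref{sec:num} applies them to the experiment of \cite{Neu15a}.

\section{Explicit and implicit forgetting}\label{sec:forget}
Let $(\eta_t)$ be a fixed nonincreasing sequence of positive learning rates. \ix{} draws $I_t$ from $p_t$, where
\begin{equation}\label{eq:alg}
 p_{t,i}\propto\exp\bigl(-\eta_t\tL_{t-1,i}\bigr),\qquad
 \tL_{t}=\sum_{s=1}^t\tl_{s},\qquad
 \tl_{t,i}=\frac{\ell_{t,i}\II{I_t=i}}{p_{t,i}+\gamma_t}.
\end{equation}
Unless we say otherwise, $\gamma_t=\eta_t/2$, as recommended in \cite{Neu15a}. We write $\E_t$ for expectation given the past and $\ell_t$.

\six{} follows each update with the Fixed Share step of Herbster and Warmuth \cite{HW98}, which spreads a fraction of the total weight uniformly. This puts a floor under every probability. The result closest to ours is due to Audibert and Bubeck \cite[Theorem~22]{AB10}, who obtain a tracking bound with constant $7$ without sharing. They use explicit exploration and add a bonus proportional to $1/p_{t,i}$ to the reward estimate of every arm in every round. Like sharing, this bonus actively lifts small weights. Nothing of the kind happens in \eqref{eq:alg}, where the estimates are nonnegative and vanish on the arms that are not drawn.

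The analysis of \ix{} in \cite{Neu15a} rests on the inequality
\begin{equation}\label{eq:mgf}
 \E_t\exp\bigl(\eta_t\ip{v}{\tl_t}\bigr)\le\exp\bigl(\eta_t\ip{v}{\ell_t}\bigr)\qquad\text{for all }v\in[0,1]^K,
\end{equation}
which we prove in a more general setting in Appendix~\ref{app:tools}. Iterating it and applying Markov's inequality gives, for any fixed $v_1,\dots,v_T\in[0,1]^K$,
\begin{equation}\label{eq:tail}
 \PP\Bigl[\sum_{t=1}^T\eta_t\ip{v_t}{\tl_t-\ell_t}>z\Bigr]\le e^{-z}.
\end{equation}
We combine this with a second inequality. Put $A=e^2-1$. Since $\eta_t\tl_{t,i}\le2\II{I_t=i}$,
\begin{equation}\label{eq:rare}
 \E_t\exp\bigl(\eta_t\tl_{t,i}\bigr)\le1+Ap_{t,i}.
\end{equation}
The right-hand side does not involve the loss. Once an arm is unlikely enough, its losses go almost unrecorded, however large they are, so there is little to undo if the arm becomes good later. A related effect is used for small-loss bounds against a fixed arm \cite{AAGO06,Neu15b,LST18}, where the algorithms are truncated so that all cumulative estimates stay close together. Here no truncation is made.

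\section{Tracking regret bounds via implicit exploration}\label{sec:main}
Fix a price $c\in(0,\infty]$ per switch, and let
\[
 C_{t,i}=\min_{J_1,\dots,J_{t+1}:\;J_{t+1}=i}\ \sum_{s=1}^t\bigl(\ell_{s,J_s}+c\,\II{J_{s+1}\ne J_s}\bigr)
\]
be the cost of the cheapest way to play $t$ rounds and end at arm $i$. This is the work function of metrical task systems \cite{BLS92}. The price appears only in the analysis.

\begin{lemma}\label{lem:main}
For every $c$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the estimates of \ix{} satisfy
\[
 \tL_{T,i}\le C_{T,i}+\frac{\log(K/\delta)+AKTe^{-\eta_Tc}}{\eta_T}\qquad\text{for all }i\in[K].
\]
\end{lemma}
For $c=\infty$ and a constant rate, this is Corollary~1 of \cite{Neu15a}. The lemma shows that lowering the price from infinity to $\log(AKT)/\eta_T$ costs only $1/\eta_T$, although it can lower $C_{T,i}$ by an amount linear in $T$. Its proof needs no union bound over sequences of arms.

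\begin{proof}
Let $C_t^*=\min_iC_{t,i}$, which is nondecreasing in $t$. Dynamic programming gives
\begin{equation}\label{eq:dp}
 C_{t,i}=\min\{C_{t-1,i}+\ell_{t,i},\;C_t^*+c\},
\end{equation}
and in particular $C_{t,i}\le C_t^*+c$. Define
\[
 X_{t,i}=\tL_{t,i}-C_{t,i},\qquad \Psi_t(\eta)=\frac1K\sum_{i=1}^Ke^{\eta X_{t,i}}.
\]
Fix $t$, write $\eta=\eta_t$, and choose $j$ with $C_{t-1,j}=C^*_{t-1}$. The values $C_{t,i}$ depend only on $\ell_1,\dots,\ell_t$, so they are constants under $\E_t$.

If the first term attains the minimum in \eqref{eq:dp}, then \eqref{eq:mgf} gives $\E_te^{\eta X_{t,i}}\le e^{\eta X_{t-1,i}}$. Otherwise $C_{t,i}\ge C^*_{t-1}+c$, and \eqref{eq:rare} gives
\[
 \E_te^{\eta X_{t,i}}\le(1+Ap_{t,i})\,e^{\eta(\tL_{t-1,i}-C^*_{t-1}-c)}
 \le e^{\eta X_{t-1,i}}+Ae^{-\eta c}e^{\eta X_{t-1,j}}.
\]
The last step uses $C_{t-1,i}\le C^*_{t-1}+c$ for the first term. For the second it uses the sampling rule, through
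$p_{t,i}e^{\eta\tL_{t-1,i}}=p_{t,j}e^{\eta\tL_{t-1,j}}\le e^{\eta\tL_{t-1,j}}$.
Averaging over $i$ and using $e^{\eta X_{t-1,j}}\le K\Psi_{t-1}(\eta)$, we obtain
\[
 \E_t\Psi_t(\eta_t)\le\bigl(1+AKe^{-\eta_tc}\bigr)\Psi_{t-1}(\eta_t).
\]
By Jensen's inequality, $\phi_t(\eta)=\eta^{-1}\log\E\Psi_t(\eta)$ is nondecreasing in $\eta$. Hence, with $\eta_0=\eta_1$,
\[
 \phi_t(\eta_t)\le\phi_{t-1}(\eta_{t-1})+AKe^{-\eta_Tc}/\eta_T.
\]
Since $\phi_0=0$, this yields $\E\sum_ie^{\eta_TX_{T,i}}\le K\exp(AKTe^{-\eta_Tc})$. Markov's inequality completes the proof.
\end{proof}

Table~\ref{tab} lists the results of the following subsections. Proofs that are not given here are in the Appendix.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Tracking regret} & \textbf{Source}\\
\hline
\six{} & $2\sqrt{2KTS\log(KT/S)}$ & \cite{Neu15a}\\
\ix{} & $2\sqrt{KTS\log(KT/S)}$ & Theorem~\ref{thm:mab}\\
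\fourix{}, series-parallel experts & $O(\sqrt{ST\log T})$ & Theorem~\ref{thm:sp}\\
\fourix{}, any other set of experts & $\Omega(T)$ & Theorem~\ref{thm:nsp}\\
\ix{} with the usual uniform exploration & $\Omega(T)$ & Theorem~\ref{thm:fragile}\\
\ix{} with a side-observation & $\Omega(T)$ & Theorem~\ref{thm:fragile}\\
\hline
\end{tabular}
\caption{Leading terms at a fixed confidence level. The $O$ and $\Omega$ hide constants that depend on the arms and experts. The linear lower bounds hold already for $S=1$.}\label{tab}
\end{table}

\subsection{Multi-armed bandits}
Lemma~\ref{lem:main} turns the ordinary analysis against a fixed arm into a tracking bound.

\begin{theorem}\label{thm:mab}
Fix $0\le S<T$ and $\delta\in(0,1)$, and let
\[
 H=S\log\frac{18KT}{S}+2\log K+\log\frac2\delta,
\]
where the first term is zero for $S=0$. With probability at least $1-\delta$, \ix{} satisfies
\[
 R_T^S\le\frac H{\eta_T}+K\sum_{t=1}^T\eta_t+\log\frac2\delta.
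\]
In particular, $\eta_t=\sqrt{H/(KT)}$ gives $R_T^S\le2\sqrt{KTH}+\log(2/\delta)$. If $\eta_t=\eta$ is constant and $S\ge1$, then on the same event
\[
 R_T^S\le\frac H\eta+\eta KL_T^S+2KH.
\]
\end{theorem}

\begin{proof}
The standard bound for exponential weights with nonnegative losses \cite[proof of Theorem~3.1]{BCB12} reads
\[
 \sum_{t=1}^T\ip{p_t}{\tl_t}\le\min_i\tL_{T,i}+\frac{\log K}{\eta_T}+\sum_{t=1}^T\frac{\eta_t}2\sum_{i=1}^Kp_{t,i}\tl_{t,i}^{\,2}.
\]
As in \cite{Neu15a}, we substitute $\ip{p_t}{\tl_t}=\ell_{t,I_t}-\gamma_t\|\tl_t\|_1$ and $p_{t,i}\tl_{t,i}\le1$ to get
\begin{equation}\label{eq:static}
 \sum_{t=1}^T\ell_{t,I_t}\le\min_i\tL_{T,i}+\frac{\log K}{\eta_T}+\sum_{t=1}^T\eta_t\|\tl_t\|_1.
\end{equation}
Apply Lemma~\ref{lem:main} at level $\delta/2$ with $c=\log(AKT/S)/\eta_T$, or with $c=\infty$ and $cS=0$ if $S=0$. Then $AKTe^{-\eta_Tc}=S$. Since $C_T^*\le L_T^S+cS$ and $eA<18$, we have
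\[
 \min_i\tL_{T,i}\le L_T^S+(H-\log K)/\eta_T.
\]
By \eqref{eq:tail} with $v_t=(1,\dots,1)$, the last sum in \eqref{eq:static} is at most $K\sum_t\eta_t+\log(2/\delta)$ with probability at least $1-\delta/2$. This proves the first bound.

For the second, $C_{T,i}\le C_T^*+c$ and $c\le H/\eta$ give $\tL_{T,i}\le L_T^S+2H/\eta$ for \emph{every} arm. The last sum in \eqref{eq:static} equals $\eta\sum_i\tL_{T,i}$, so it is at most $\eta KL_T^S+2KH$.
\end{proof}

The theorem applies to any tuning, including the anytime rates $\eta_t=\sqrt{\log K/(Kt)}$ of \cite{Neu15a}. With $\eta=\lambda/\sqrt{KT}$, it gives regret of order $(\lambda+(S+1)/\lambda)\sqrt{KT}$ for all $S$, up to logarithms. Marinov and Zimmert \cite{MZ21} show that this trade-off cannot be improved against adaptive environments.

Both main terms of the bound are really paid by the algorithm.

\begin{theorem}\label{thm:tight}
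Fix $K\ge4$ and $\nu\in(0,1)$. Let $T\to\infty$ with $1\le S\le T^{1-\nu}$, and run \ix{} with a constant rate $\eta=2\gamma$ such that $\eta\to0$ and $\eta T/S\ge\log^4T$. Then some adaptive environment forces
\[
 \E R_T^S\ge(1-o(1))\Bigl(\frac{S\log(T/S)}\eta+(K-3)\eta T\Bigr).
\]
\end{theorem}
Over this range of rates, which includes the tuning in Theorem~\ref{thm:mab}, the best leading constant of \ix{} therefore lies between $2\sqrt{1-3/K}$ and $2$.

\subsection{Bandits with expert advice}\label{sec:experts}
We use a model that covers several standard problems. There is a finite set $\Xi\subset[0,1]^K$ of $N\ge2$ experts. Following expert $\xi$ in round $t$ produces a random set of arms $O_t$, drawn from a fixed distribution with $\PP[i\in O_t]=\xi_i$. The learner observes $\ell_{t,i}$ for $i\in O_t$ and pays $\ell_t(O_t)=\sum_{i\in O_t}\ell_{t,i}$. Losses are nonnegative and scaled so that this sum never exceeds $1$. In the definition of $R_T^S$, the comparator is now a sequence of experts, with loss $\sum_t\ip{\xi_t}{\ell_t}$.

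Given a prior $\mu$ of full support, \fourix{} draws an expert from $q_t$, where
\[
 q_t(\xi)\propto\mu(\xi)e^{-\eta\ip{\xi}{\tL_{t-1}}},\qquad
 p_t=\sum_{\xi}q_t(\xi)\,\xi,\qquad
 \tl_{t,i}=\frac{\ell_{t,i}\II{i\in O_t}}{p_{t,i}+\gamma}.
\]
The model has three main special cases.
\begin{itemize}
\item \emph{Fixed advice.} The experts are distributions over arms and $|O_t|=1$.
\item \emph{Combinatorial semi-bandits.} The experts are binary vectors and $O_t$ is the support of the chosen one.
\item \emph{Policy classes.} The arms are context--action pairs and each expert is the indicator of the graph of a policy. The vector $\ell_t$ vanishes outside the current context.
\end{itemize}
In the first and third case, the algorithm with uniform $\mu$ is exactly the \fourix{} of \cite{Neu15a}.

We assume that nothing is redundant: each arm is used by some expert, and each expert is the unique minimizer of $\ip{\cdot}{f}$ over $\Xi$ for some $f\in[0,1]^K$. For binary experts, the second condition says that no support contains another.

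A family of sets is \emph{series-parallel} if it is $\{\{i\}\}$, or if it is obtained from two series-parallel families $\cS_1,\cS_2$ on disjoint ground sets as
\[
 \cS_1\cup\cS_2\quad\text{(parallel)}\qquad\text{or}\qquad
 \{s_1\cup s_2:s_1\in\cS_1,\ s_2\in\cS_2\}\quad\text{(series)}.
\]
We call $\Xi$ series-parallel if $\Xi=\{\xi^s:s\in\cS\}$ for such a family $\cS$, where $\xi^s_i=a_i\II{i\in s}$ for some fixed $a\in(0,1]^K$.

Such a family is described by a tree whose leaves are the arms. We merge adjacent parallel nodes, so every internal node has at least two children and no parallel node has a parallel child. An expert is selected by descending from the root into all children of each series node and one child of each parallel node. A \emph{product prior} makes these choices independently, and $\pi_{\min}$ denotes the smallest probability that it gives to a child. The uniform prior is a product prior with $\pi_{\min}\ge1/N$. Choosing uniformly among the children gives $\pi_{\min}\ge1/K$.

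For a sequence of experts with supports $s_1,\dots,s_T$, let $P=\sum_t|s_t\setminus s_{t-1}|$, where $s_0=\emptyset$.

\begin{theorem}\label{thm:sp}
Let $\Xi$ be series-parallel, let $\mu$ be a product prior, and set $\eta=2\gamma$ and $\Lambda=\log\max\{45KT/\delta,\,1/\pi_{\min}\}$. With probability at least $1-\delta$, \fourix{} satisfies
\[
 \sum_{t=1}^T\bigl(\ell_t(O_t)-\ip{\xi_t}{\ell_t}\bigr)\le\frac{4P\Lambda}\eta+\eta\sum_{t=1}^T\|\ell_t\|_1+\log\frac3\delta
\]
simultaneously for all sequences $\xi_1,\dots,\xi_T\in\Xi$.
\end{theorem}
If the supports have at most $m$ elements, tuning $\eta$ gives $R_T^S\le4\sqrt{m(S+1)KT\Lambda}+\log(3/\delta)$. The bound in terms of $P$ is finer, since a switch is charged only for the arms that it brings in. In the usual analysis of Fixed Share, every switch costs at least $\log N/\eta$.

\begin{theorem}\label{thm:nsp}
If $\Xi$ is not series-parallel, there is a constant $\kappa=\kappa(\Xi,\mu)>0$ with the following property. For all $T\ge2$, $\eta>0$ and $\gamma\ge0$, some oblivious environment forces $\E R_T^1\ge\kappa T$ on \fourix{}. Each of its loss vectors has at most one nonzero entry.
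\end{theorem}
The last sentence ensures that the environment is also legal for policy classes. The proof relies on a classical description of read-once Boolean functions. A \emph{transversal} of a family is a set that meets all of its members.

\medskip\noindent\textbf{Fact} (Gurvich \cite{Gur77}; Karchmer et al.\ \cite{KLNSW93})\textbf{.}
\emph{Let $\cS$ be a nonempty finite family of nonempty finite sets, none containing another. Then $\cS$ is series-parallel if and only if $|s\cap B|=1$ for every $s\in\cS$ and every inclusion-minimal transversal $B$.}
\medskip

Theorem~\ref{thm:sp} covers the class of all policies and the paths of a series-parallel network. It also covers the pure strategies of a player with perfect recall in an extensive-form game, where the algorithm is essentially IXOMD \cite{KMMV21,BJMSY22}. Theorem~\ref{thm:nsp} covers the $m$-element subsets of $[K]$ for $2\le m<K$, the three threshold policies on two contexts, and the three paths of the Wheatstone bridge.

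The last example shows what goes wrong. Put loss on the first edge of the upper path and on the last edge of the lower path. The learner keeps using these two paths, so both edges accumulate estimated loss. The path across the bridge contains both edges, and it falls behind linearly even when it is never played.

\subsection{Explicit exploration and side-observations}
We return to $K$ arms. The next theorem shows that tracking fails if bad arms keep being observed, and also if the IX term is dropped.

\begin{theorem}\label{thm:fragile}
Let $T$ be even, and let $\eta>0$ and $\gamma\ge0$ be arbitrary constant parameters.
\begin{enumerate}
\item[(a)] Suppose that arms are drawn from $p_t=(1-\varepsilon)q_t+\varepsilon/K$, where $q_{t,i}\propto e^{-\eta\tL_{t-1,i}}$, the estimates are as in \eqref{eq:alg}, and $2K/T\le\varepsilon\le1/2$. Then an oblivious environment forces
\[
 \E R_T^1\ge\frac T{40}\cdot\frac{\varepsilon}{\varepsilon+K\gamma}.
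\]
\item[(b)] Suppose that a feedback graph has an arc between two distinct arms. As in \cite{KNVM14,Neu15a}, let \ix{} use the estimate $\ell_{t,i}/(o_{t,i}+\gamma)$ for each observed arm, where $o_{t,i}$ is the probability of observing it. Then an oblivious environment forces $\E R_T^1\ge T/(8K^2)$.
\item[(c)] If $\gamma=0$ in \eqref{eq:alg}, $K=2$ and $T\ge24$, then an adaptive environment forces $\E R_T^1\ge T/96$.
\end{enumerate}
\end{theorem}
The customary exploration rate is of order $K\eta$, and for $\gamma=\eta/2$ the bound in (a) is then linear. Even for much smaller $\varepsilon$, each forced draw of the arm that later becomes best costs order $1/\gamma$.

\section{A numerical illustration}\label{sec:num}
We ran no new simulations, but Theorem~\ref{thm:mab} is sharp enough to say something about the experiment of \cite{Neu15a}. There $K=10$ and $T=10^6$. One arm has mean loss $0.4$ throughout, another changes from $0.6$ to $0.1$ at time $T/2$, and the others have mean loss $0.5$. The best fixed arm has expected loss $3.5\cdot10^5$, while a single switch achieves $2.5\cdot10^5$.

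Take the rate $\eta=\sqrt{2\log K/(KT)}$, which is tuned for fixed arms, and let $\delta=0.01$. Then $H<29$ for $S=1$, and Theorem~\ref{thm:mab} gives $R_T^1<5\cdot10^4$. Up to fluctuations of order $10^3$ in the losses, \ix{} therefore \emph{beats} the best fixed arm by $5\cdot10^4$ with probability at least $0.99$. A worst-case bound on $R_T^0$ cannot predict this.

\section{Discussion}
Implicit exploration was introduced to control the variance of loss estimates. We have shown that it also keeps all arms nearly tied in estimated loss, and that this is enough for tracking. With structured experts, such ties can be maintained exactly in the series-parallel case. The mean IX estimate $\ell_{t,i}p_{t,i}/(p_{t,i}+\gamma)$ grows with the use of an arm, like a congestion cost, so the dichotomy is reminiscent of Milchtaich's characterization of networks without Braess's paradox \cite{Mil06}. Our proofs do not use this analogy.

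The results have some limits. Our lower bounds concern particular algorithms and are not minimax statements. The $\sqrt S$ dependence requires tuning $\eta$ to $S$, which is unavoidable against adaptive environments \cite{MZ21}. In Theorem~\ref{thm:sp} the term $\log(1/\delta)$ multiplies $P$, whereas in Theorem~\ref{thm:mab} it is additive. Finally, the dichotomy is for exponential weights on cumulative estimates. Mirror descent with a projection in every round also forgets through the projection, and we leave open for which action sets it tracks with IX estimates alone.

\appendix
\section{Basic inequalities}\label{app:tools}
We work in the model of Section~\ref{sec:experts}. The $K$-armed bandit is the case where the experts are the unit vectors $e_i$ and $\mu$ is uniform.

\paragraph{The proof of \eqref{eq:mgf}.}
Let $\eta=2\gamma$. Following \cite{Neu15a}, the inequality $z/(1+z/2)\le\log(1+z)$ with $z=\eta/p$ gives $e^{\eta/(p+\gamma)}\le1+\eta/p$. The numbers $w_i=v_i\ell_{t,i}\II{i\in O_t}$ are nonnegative and sum to at most $1$. By convexity,
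\[
 e^{\eta\ip{v}{\tl_t}}=\exp\Bigl(\sum_iw_i\frac{\eta}{p_{t,i}+\gamma}\Bigr)
 \le1+\sum_iw_i\bigl(e^{\eta/(p_{t,i}+\gamma)}-1\bigr)\le1+\eta\sum_i\frac{w_i}{p_{t,i}}.
\]
The conditional expectation of the right-hand side is $1+\eta\ip{v}{\ell_t}$. Thus \eqref{eq:mgf} and \eqref{eq:tail} hold in the general model. \qed

\paragraph{Mix losses.}
For a constant rate $\eta$ and arbitrary nonnegative estimates, define
\[
 m_t=-\frac1\eta\log\sum_\xi q_t(\xi)e^{-\eta\ip{\xi}{\tl_t}},\qquad
 M_t=\sum_{s=1}^tm_s=-\frac1\eta\log\sum_\xi\mu(\xi)e^{-\eta\ip{\xi}{\tL_t}}.
\]
Then
\begin{equation}\label{eq:update}
 q_{t+1}(\xi)=q_t(\xi)e^{\eta(m_t-\ip{\xi}{\tl_t})}=\mu(\xi)e^{\eta(M_t-\ip{\xi}{\tL_t})},
\end{equation}
and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 0\le m_t\le\sum_\xi q_t(\xi)\ip{\xi}{\tl_t},\qquad M_t\le\ip{\bar\xi}{\tL_t},\qquad\text{where }\bar\xi=\sum_\xi\mu(\xi)\,\xi.
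\end{equation}
All our linear lower bounds use the following consequence, which does not depend on the value of $\eta$.

\begin{lemma}\label{lem:slow}
Suppose that $\ip{\xi-\bar\xi}{\tL_n}\ge G\ge0$ and that $m_t\le\beta$ for all $t>n$. Then $q_t(\xi)\le\mu(\xi)$ in each of the $\lceil G/\beta\rceil$ rounds that follow round $n$.
\end{lemma}
\begin{proof}
In these rounds, $M_{t-1}\le M_n+G\le\ip{\xi}{\tL_n}\le\ip{\xi}{\tL_{t-1}}$ by \eqref{eq:jensen}. Now use \eqref{eq:update}.
\end{proof}

\section{Further proofs}
\subsection{The proof of Theorem~\ref{thm:tight}}
Let $n=\lfloor T/((S+1)\log T)\rfloor$ and $T_0=T-(S+1)n=(1-o(1))T$. In the first $T_0$ rounds, the environment sets $\ell_{t,1}=\II{p_{t,1}\ge1/2}$ and $\ell_{t,i}=1$ for $i\ne1$. The remaining rounds form $S+1$ blocks of length $n$. In each block one \emph{good} arm has loss $0$ and the others have loss $1$, and the good arms are $1,2,1,2,\dots$ in turn. The comparator plays arm $1$ up to round $T_0$ and then follows the good arm, so it switches $S$ times. By \eqref{eq:jensen}, $m_t\le\ell_{t,I_t}$ in every round.

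\paragraph{The first $T_0$ rounds.}
In this paragraph, sums over $t$ run up to $T_0$. Let $L=\sum_t\ell_{t,1}$ and $r=\E[\sum_t\ell_{t,I_t}-L]$. We claim that
\begin{equation}\label{eq:r}
 r\ge(K-3-o(1))\eta T-2/\eta.
\end{equation}
We may assume $r\le K\eta T=o(T)$. A round with $\ell_{t,1}=0$ has conditional expected regret at least $1/2$, and the other rounds have regret zero. Hence $\E L\ge T_0-2r=(1-o(1))T$.

The probability $p_{t,1}$ can decrease only when it is at least $1/2$, and then by a factor of at most $e^2$. So $Kp_{T_0+1,1}\ge e^{-2}$, and \eqref{eq:update} gives $M_{T_0}\ge\tL_{T_0,1}-2/\eta$. Also $\E_t\tl_{t,1}\ge\ell_{t,1}-2\gamma$, because $\ell_{t,1}>0$ requires $p_{t,1}\ge1/2$. Therefore
\begin{equation}\label{eq:M}
 \E M_{T_0}\ge\E L-\eta T-2/\eta=(1-o(1))T.
\end{equation}
For $i\ne1$, \eqref{eq:update} gives $\tL_{T_0,i}\ge M_{T_0}-\log K/\eta$. It follows that
\begin{equation}\label{eq:large}
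 \E\sum_t\frac\eta{p_{t,i}+\eta}\le2\,\E\sum_t\frac\gamma{p_{t,i}+\gamma}=2\bigl(T_0-\E\tL_{T_0,i}\bigr)=o(T).
\end{equation}
Suppose that $I_t=i\ne1$ and write $p=p_{t,i}$. Then $e^{-\eta m_t}=1-u$ with $u=p(1-e^{-\eta/(p+\gamma)})$. The inequality $1-e^{-z}\le z/(1+z/2)$ gives $u\le\eta p/(p+\eta)\le\eta$. For $\eta\le1/2$ we have $-\log(1-u)\le u+u^2$, so $m_t\le1-\eta/(p+\eta)+\eta$. Consequently
\[
 \E_t[\ell_{t,I_t}-m_t]\ge\eta\sum_{i\ne1}\frac{p_{t,i}}{p_{t,i}+\eta}-\eta.
\]
Summing and using \eqref{eq:large}, we get $\E[\sum_t\ell_{t,I_t}-M_{T_0}]\ge(K-2-o(1))\eta T$. Adding the first inequality of \eqref{eq:M} proves \eqref{eq:r}.

\paragraph{The blocks.}
By \eqref{eq:update} and \eqref{eq:rare}, $\E_t[1/p_{t+1,i}]\le1/p_{t,i}+A$. Hence $\E\log(1/p_{t,i})\le\log(K+AT)$ for all $t$ and $i$. Put $\tau=(\log^2T)/n$. Our assumptions give $\tau\le\gamma$ for large $T$, and $\log(1/\tau)=(1-o(1))\log(T/S)$.

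Fix a block with good arm $g$, and an arm $i\ne g$. In round $t$ of the block, $\log(p_{t,i}/p_{t,g})$ decreases by $\eta\tl_{t,i}\in[0,2]$. If $p_{t,i}>\tau$, this log-ratio exceeds $\log\tau$, and its expected decrease is $\eta p_{t,i}/(p_{t,i}+\gamma)\ge\tau$. The total decrease over such rounds has expectation at most $\log(K+AT)+\log(1/\tau)+2$. Their expected number is therefore $O((\log T)/\tau)=o(n)$.

By Markov's inequality, with probability $1-o(1)$ the block contains a round in which all arms other than $g$ have probability at most $\tau$. Since $p_{t,g}$ does not decrease within the block, the block then ends with $p_{t,g}\ge1-K\tau$. This estimate is uniform over the blocks.

So in each of the last $S$ blocks, with probability $1-o(1)$, the probability of the good arm climbs from at most $K\tau$ to at least $1-K\tau$. By \eqref{eq:update}, the learner's loss in such a block is at least
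\[
 \sum_{t\text{ in the block}}m_t\ge\frac1\eta\log\frac{1-K\tau}{K\tau}=(1-o(1))\frac{\log(T/S)}\eta.
\]
The comparator loses nothing in the blocks. Adding these $S$ contributions to \eqref{eq:r} proves the theorem. \qed

\subsection{The proof of Theorem~\ref{thm:sp}}
Call a child of a parallel node a \emph{choice}. There are fewer than $2K$ choices. An expert \emph{uses} a node if its support contains a leaf of the subtree at that node. Let $\pi_1(y)$ be the prior probability of choice $y$ at its parent. Define $Z_{t,x}$ recursively by
\[
 Z_{t,i}=e^{-\eta a_i\tL_{t-1,i}},\qquad Z_{t,x}=\prod_yZ_{t,y},\qquad Z_{t,x}=\sum_y\pi_1(y)Z_{t,y}
\]
at leaves, series nodes and parallel nodes respectively, where $y$ ranges over the children of $x$. For a choice $y$ with parent $x$, put $\pi_t(y)=\pi_1(y)Z_{t,y}/Z_{t,x}$. Induction on the tree shows that
\begin{equation}\label{eq:factor}
 q_t(\xi)=\prod_{\text{choices }y\text{ used by }\xi}\pi_t(y).
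\end{equation}

\paragraph{No choice becomes very unlikely.}
All $Z_{t,x}$ are nonincreasing in $t$. If the expert drawn in round $t$ does not use $y$, then $Z_{t+1,y}=Z_{t,y}$, and so $\pi_{t+1}(y)\ge\pi_t(y)$. In any case $\eta\|\tl_t\|_1\le\eta\ell_t(O_t)/\gamma\le2$, and so $\pi_{t+1}(y)\ge e^{-2}\pi_t(y)$.

The drawn expert uses $y$ with conditional probability at most $\pi_t(y)$. By a union bound, with probability at least $1-\delta/3$, no choice $y$ is ever used in a round with $\pi_t(y)\le\delta/(6KT)$. Since $6e^2<45$, on this event
\begin{equation}\label{eq:floor}
 \pi_t(y)\ge e^{-\Lambda}\qquad\text{for all choices $y$ and all }t\le T+1.
\end{equation}

\paragraph{Telescoping.}
Fix a comparator sequence. By \eqref{eq:update} and \eqref{eq:factor},
\[
 \eta\sum_{t=1}^T\bigl(m_t-\ip{\xi_t}{\tl_t}\bigr)=\sum_y\ \sum_{t:\,\xi_t\text{ uses }y}\log\frac{\pi_{t+1}(y)}{\pi_t(y)}.
\]
By \eqref{eq:floor}, each maximal run of rounds in which the comparator uses $y$ contributes at most $\Lambda$.

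To count the runs that begin in round $t$, consider the nodes used by $\xi_t$ and not by $\xi_{t-1}$ (for $t=1$, all nodes used by $\xi_1$). They form a forest whose leaves are the arms in $s_t\setminus s_{t-1}$. Each series node in this forest has at least two children in it, so there are no more series nodes than leaves. Each choice is a leaf or a series node. Hence at most $2|s_t\setminus s_{t-1}|$ runs begin in round $t$, and
\begin{equation}\label{eq:a}
 \sum_{t=1}^T\bigl(m_t-\ip{\xi_t}{\tl_t}\bigr)\le2P\Lambda/\eta.
\end{equation}

\paragraph{The comparator's estimated loss.}
A sequence is determined by the pairs $(t,i)$ at which an arm enters or leaves its support, and there are at most $2P$ such pairs. So at most $(KT+1)^{2P}$ sequences have a given value $P\ge1$. Apply \eqref{eq:tail} to each of them with $z=P\log(6(KT+1)^2/\delta)\le2P\Lambda$. The total failure probability is at most $\sum_{P\ge1}(\delta/6)^P\le\delta/3$. Outside this event, all sequences satisfy
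\begin{equation}\label{eq:b}
 \sum_{t=1}^T\ip{\xi_t}{\tl_t-\ell_t}\le2P\Lambda/\eta.
\end{equation}

\paragraph{The learner's loss.}
We have $\ip{p_t}{\tl_t}=\ell_t(O_t)-\gamma\|\tl_t\|_1\le1$ and $\ip{\xi}{\tl_t}\le\|\tl_t\|_1$. Using $\log u\le u-1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
 m_t\ge\ip{p_t}{\tl_t}-\frac\eta2\sum_\xi q_t(\xi)\ip{\xi}{\tl_t}^2
 \ge\ip{p_t}{\tl_t}-\frac\eta2\|\tl_t\|_1=\ell_t(O_t)-\eta\|\tl_t\|_1.
\]
By \eqref{eq:tail}, $\eta\sum_t\|\tl_t\|_1\le\eta\sum_t\|\ell_t\|_1+\log(3/\delta)$ with probability at least $1-\delta/3$. Combining this with \eqref{eq:a} and \eqref{eq:b} proves the theorem. \qed

\subsection{The proof of Theorem~\ref{thm:nsp}}
Call a nonzero vector $b\ge0$ an \emph{equalizer} if $\ip{\xi}{b}$ is the same for all $\xi\in\Xi$.

\begin{lemma}\label{lem:structure}
If every transversal of the supports of the experts contains the support of an equalizer, then $\Xi$ is series-parallel.
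\end{lemma}
\begin{proof}
Let $a_i=\max_\xi\xi_i>0$. The common value of an equalizer is positive, and we scale it to be $1$. Then $b_i\le1/a_i$ for all $i$. Let $\cS$ be the family of inclusion-minimal supports. It has the same transversals as the family of all supports. Its members are nonempty, since a zero expert would make the others redundant.

Let $\xi$ have support $s\in\cS$, and let $i\in s$. By minimality of $s$, the set $([K]\setminus s)\cup\{i\}$ is a transversal. An equalizer supported in it satisfies $\xi_ib_i=1$, so $\xi_i\ge a_i$. Thus $\xi=\xi^s$, where $\xi^s_i=a_i\II{i\in s}$.

Next let $B$ be a minimal transversal and let $b$ be an equalizer supported in $B$. For each $i\in B$, some $s\in\cS$ has $s\cap B=\{i\}$, which forces $b_i=1/a_i$. Therefore
\begin{equation}\label{eq:cut}
 \sum_{i\in B}\xi_i/a_i=1\qquad\text{for all }\xi\in\Xi.
\end{equation}
For $\xi=\xi^s$ this says $|s\cap B|=1$. By the Fact in Section~\ref{sec:experts}, $\cS$ is series-parallel.

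It remains to exclude experts whose support is not minimal. For nonnegative vectors $x$ and $y$, every series-parallel family satisfies the width--length inequality
\[
 \ip{x}{y}\ge\Bigl(\min_{B\text{ transversal}}\sum_{i\in B}x_i\Bigr)\Bigl(\min_{s\in\cS}\sum_{i\in s}y_i\Bigr).
\]
This follows by induction. Under parallel composition, the first factor is the sum of its values on the two parts and the second is the minimum of its values. Under series composition the roles are exchanged.

For $\xi\in\Xi$ and $f\ge0$, take $x_i=\xi_i/a_i$ and $y_i=a_if_i$. By \eqref{eq:cut}, we get $\ip{\xi}{f}\ge\min_{s}\ip{\xi^s}{f}$. Since $\xi$ is the unique minimizer for some $f$, it must be one of the $\xi^s$.
\end{proof}

Now suppose that $\Xi$ is not series-parallel. By Lemma~\ref{lem:structure}, some transversal $B$ supports no equalizer. Since $\mu$ has full support, compactness gives
\[
 g=\min_b\ \max_{\xi\in\Xi}\ip{\xi-\bar\xi}{b}\in(0,1],
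\]
where $b$ ranges over the probability vectors supported in $B$. Let $\rho=\min_\xi\sum_{i\in B}\xi_i>0$ and $\mu_0=\min_\xi\mu(\xi)$. Choose $\Delta>0$ and vectors $f^\xi\in[0,1]^K$ such that $\ip{\xi'-\xi}{f^\xi}\ge\Delta$ whenever $\xi'\ne\xi$.

We say that the environment \emph{plays} $f$ in round $t$ if it draws $i_t$ uniformly from $[K]$, independently of everything else, and sets $\ell_t=f_{i_t}e_{i_t}$. The mean loss vector is then $f/K$.

In the first $n=\lfloor T/2\rfloor$ rounds, the environment plays the indicator of $B$. Let $X\le n$ count the rounds among them with $i_t\in O_t\cap B$. Then $\E X\ge\rho n/K$. The vector $\tL_n$ is supported in $B$, and $\|\tL_n\|_1\ge X/(1+\gamma)$. So there is a random expert $\xi^\circ$, determined by the first $n$ rounds, with
\[
 \ip{\xi^\circ-\bar\xi}{\tL_n}\ge gX/(1+\gamma).
\]
Fix a nonrandom $\xi$ with $\E[X\II{\xi^\circ=\xi}]\ge\rho n/(KN)$. In the remaining rounds, the environment plays $f^\xi$.

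The comparator follows an expert of least mean loss in each of the two phases, so every round has nonnegative expected regret given the past. By \eqref{eq:jensen}, $m_t\le\ip{p_t}{\tl_t}\le1/(1+\gamma)$. On the event $\xi^\circ=\xi$, Lemma~\ref{lem:slow} gives $q_t(\xi)\le1-\mu_0$ in the first $\lceil gX\rceil\le T-n$ rounds of the second phase. Each of these rounds has conditional expected regret at least $\mu_0\Delta/K$. Hence
\[
 \E R_T^1\ge\frac{\mu_0\Delta g\rho}{K^2N}\Bigl\lfloor\frac T2\Bigr\rfloor.
\]
By averaging, the same bound holds for some fixed realization of $(i_t)$. \qed

\subsection{The proof of Theorem~\ref{thm:fragile}}
In all three parts, only arm $1$ has positive loss during a first phase. Afterwards arm $1$ has loss $0$ and all other arms have loss $1$, so $L_T^1=0$. If the first phase ends with round $n$, then Lemma~\ref{lem:slow} applies to arm $1$ with any $G\le\tL_{n,1}/2$. Every round that the lemma covers has $p_{t,1}\le1/K$, and so costs at least $1/2$ in expectation.

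\paragraph{Part (a).}
Let $n=T/2$ and $\ell_{t,1}=1$ for $t\le n$. Put $\theta=\varepsilon/(\varepsilon+K\gamma)$. Since $p_{t,1}\ge\varepsilon/K$, in the first phase we have $\E_t\tl_{t,1}\ge\theta$ and $\tl_{t,1}\le\theta K/\varepsilon\le\theta n$. The inequality $e^{-z}\le1-0.6z$ on $[0,1]$ then gives $\E\exp(-\tL_{n,1}/(\theta n))\le e^{-0.6}$.

Let $D=\min\{\tL_{n,1},\theta n\}$. From $\min\{z,1\}\ge1-e^{-z}$, we get $\E D\ge0.4\,\theta n$. Also $m_t\le q_{t,I_t}/p_{t,I_t}\le2$. Lemma~\ref{lem:slow} with $G=D/2$ and $\beta=2$ yields $\E R_T^1\ge\E D/8\ge\theta T/40$.

\paragraph{Part (b).}
Label the arms so that drawing arm $2$ reveals the loss of arm $1$, and use the same losses as in part (a). In the first phase $p_{t,2}\ge1/K$. So the number $X\le n$ of observations of arm $1$ in this phase has $\E X\ge n/K$, and $\tL_{n,1}\ge X/(1+\gamma)$. Since $o_{t,i}\ge p_{t,i}$, we have $m_t\le\ip{p_t}{\tl_t}\le K/(1+\gamma)$. Lemma~\ref{lem:slow} covers at least $X/(2K)$ rounds, which gives $\E R_T^1\ge n/(4K^2)$.

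\paragraph{Part (c).}
The environment provokes one very large estimate. This effect is also behind the high variance of \textsc{Exp3} discussed in \cite[Chapter~11]{LS20}. Let $h=T/12\ge2$ and $x^*=\min\{h,\eta^{-1}\log(h-1)\}$, and write $x=\tL_{t-1,1}$. In the first phase, $p_{t,1}=1/(1+e^{\eta x})\ge1/h$ whenever $x\le x^*$.

While $x<x^*$, set $\ell_{t,1}=\min\{1,\,p_{t,1}(x^*-x)\}$, so that $x$ never overshoots $x^*$. Each round with $\ell_{t,1}=1$ raises $x$ by $1$ in conditional expectation, so the expected number of such rounds is at most $h$. Once $\ell_{t,1}<1$, the next draw of arm $1$ moves $x$ exactly to $x^*$, and the expected wait for it is at most $h$.

If $x^*=h$, the first phase ends here. Otherwise $p_{t,1}=1/h$, and we set $\ell_{t,1}=1$ until the next draw of arm $1$. This draw takes $h$ rounds in expectation, adds $h$ to $x$, and ends the phase.

The first phase thus ends at a random time $n$ with $\tL_{n,1}\ge h$ and $\E n\le3h=T/4$. In particular, $n\le T/2$ with probability at least $1/2$. Lemma~\ref{lem:slow} holds pathwise, and with $G=h/2$ and $\beta=1$ it gives $\E R_T^1\ge h/8=T/96$. \qed

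\end{document}
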